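# Limits of Unlearning Features and Labels under Objective Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Features and labels can be corrected in a trained model by a closed-form update. To certify the correction, a random linear term is added to the training objective, and the updated model must be indistinguishable from the exact minimizer on the corrected data. We determine how many corrections any update can certify in this framework. We consider $n$ points, $d$ parameters, regularization $\lambda=n$, noise of size $\sigma\le n/\sqrt d$ per coordinate, and a fixed privacy budget. Losses are convex with unit Lipschitz constants for their derivatives, and a method learns about unedited points only by probing their losses at parameter vectors of its choice.

If only the gradient is Lipschitz and $d$ is large, no fixed number of gradient probes certifies more than $O(\sigma)$ edited points. With Gaussian noise, doing nothing already achieves this. With Hessians, doing better takes $2^{\Omega(d)}$ probes. If the Hessian is Lipschitz too, the optimal number of edits for $T$ probes is $n\min\{\sigma/n,1/d\}^{2^{-T}}$, up to a factor $O((\ln d)^{2^{-T}})$. Hence the second-order update of Warnecke et al. is nearly optimal among one-probe updates, but at $\sigma=n/\sqrt d$ it certifies about $n/\sqrt d$ edits, rather than the $n/d^{1/4}$ that their analysis implies. The lower bounds hold for worst-case losses, which are not linear models.

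## I. Introduction

A leaked address or a batch of poisoned labels can affect many training points at once. Deleting all of them wastes data, and retraining is slow. Warnecke, Pirch, Wressnegger, and Rieck [1] therefore edit the affected values and repair the model with one first-order or second-order update.

Their certificate follows Guo et al. [2]. Training minimizes the loss plus a random linear term, a technique known as *objective perturbation* [3]. The update leaves a small *gradient residual*, and the noise is scaled to cover it. Unlike Guo et al., Warnecke et al. state this guarantee for general convex losses with Lipschitz derivatives.

This suggests an easy route to stronger results. Further gradient steps shrink the residual geometrically, further Newton steps shrink it faster, and more noise covers what remains. One would expect each of these to increase the number of edits that can be certified.

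In this paper, we show where this route ends. An exact minimizer adapts to every small ripple of its objective. In high dimension, a test can detect this adaptation even when the ripples are far smaller than the noise. A method that has not seen the ripples near its output cannot imitate the effect, whatever it computes and whatever noise it adds.

**Contributions.** For the setting of the abstract, made precise in Section III, we prove the following.

1. *First-order assumptions.* For large $d$, no gradient method with a fixed number of probes certifies more than a constant times as many edits as doing nothing. With Hessians, exponentially many probes are necessary, and they suffice.

2. *Second-order assumptions.* We determine the number of certifiable edits for every number $T$ of probes, up to a factor $O((\ln d)^{2^{-T}})$. Up to this factor, noise beyond $\sigma=n/d$ brings no benefit.

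3. *Unlimited noise.* For every noise distribution, however large, a one-probe update certifies only $O(n(\ln d)^{3/2}/\sqrt d)$ edits. The general guarantee of [1] therefore cannot be restored by changing the noise or the one-probe update.

**Roadmap.** Section II discusses earlier work and Section III fixes the model. Section IV presents the idea of the hard instances. Sections V and VI give the lower and upper bounds. Limitations follow in Section VII, and Section VIII concludes. The appendix contains the proofs of all theorems.

## II. Related Work

**Certified unlearning.** Guo et al. [2] combine a Newton step with objective perturbation for linear models, and Warnecke et al. [1] extend the approach to features, labels, and general losses. A second line of work adds noise to the published model instead. It includes gradient descent [4], a Newton step with deletion capacity of order $n/d^{1/4}$ [5], and methods with several Newton steps [6, 7]. Shang et al. [8] show that their numbers of steps are sharp for a prescribed Newton rule. Our lower bounds apply to every rule with the same access to the loss.

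**Lower bounds for unlearning.** Known bounds concern methods without side information [9], statistical risk [10], memory [11, 12], and first-order methods that cannot see the forgotten data [13]. Our methods know the edited points and the noise vector, and they may use Hessians. We know of no earlier probe lower bound for matching the distribution that objective perturbation produces.

**Objective perturbation.** Its privacy analysis has always involved a Jacobian determinant [3] and an exact minimizer. Iyengar et al. [14] handle approximate minimizers by adding output noise. Watkins and Arora [16] analyze gradient descent on the perturbed objective through its Jacobian. Redberg et al. [15] show that earlier proofs overlooked a dependence between the noise and the minimizer. These works analyze particular algorithms, whereas we ask what any algorithm can achieve.

**Techniques.** Our nested intervals follow the classical $\log\log$ lower bounds for second-order optimization [17, 18]. They give the term $\sigma/n$ in Theorem 2, and the new part of that theorem is the term $(\ln d)/d$. Our test resembles tracing attacks [19]. Lemma 2 is an estimate of Kahane–Salem–Zygmund type [20]. Lemma 4 uses the Gaussian change-of-variables method, as developed in [21].

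## III. Problem Setting and Threat Model

A data point is $z=(x,y)$, with at least two features, $\|x\|\le1$, and $y\in[0,1]$. Models are vectors $\theta\in\mathbb R^d$ with $d\ge3$. As in [1], training returns

$$\theta^*=\mathcal A(D)=\arg\min_\theta L_b(\theta;D),\qquad L_b(\theta;D)=\sum_{i=1}^n\ell(z_i,\theta)+\frac\lambda2\|\theta\|^2+b^T\theta .$$

We fix $\lambda=n$. Derivatives of losses are taken in $\theta$, and norms of matrices and tensors are operator norms.

**Losses.** The class $\mathcal L_1$ contains the losses that are infinitely differentiable in $\theta$ and satisfy

$$0\preceq\nabla^2\ell(z,\theta)\preceq I,\qquad \|\nabla\ell(z,\theta)-\nabla\ell(z',\theta)\|\le\|z-z'\| .$$

The class $\mathcal L_2$ additionally requires $\|\nabla^3\ell\|\le1$. These are the assumptions for the first-order and second-order update in [1, Theorem 1], with all constants set to one. Every objective has condition number at most two.

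**Noise.** The distribution of $b$ may depend on all numerical parameters, but not on the particular loss or dataset. It has *level* $\sigma>0$ if $\mathbb E\|b\|^2\le\sigma^2d$. The noise moves the model by at least $\|b\|/(2n)$, while replacing the entire dataset moves it by at most $\sqrt5$. The useful range is therefore $\sigma=O(n/\sqrt d)$.

**Requests.** A request of size $k$ turns $D$ into $D'$ by moving at most $k$ points, each by a distance of at most one. We assume $1\le k\le n/2$ and write $\rho=k/n$ and $s=\sigma/n$.

**Definition 1.** A *$T$-probe method* $\mathcal U$ receives $\theta^*$, $b$, $D$, $D'$, and the complete functions $\ell(z,\cdot)$ for the old and new versions of the edited points. It adaptively chooses vectors $\theta_1=\theta^*,\theta_2,\dots,\theta_T$. At each one it learns the value, gradient, and Hessian of the loss of every data point. It then outputs a model. It may be any measurable randomized procedure. A *gradient method* is one whose probes omit the Hessians.

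Both updates of [1] are one-probe methods. Splitting a request into $T$ consecutive updates, as proposed there, uses $T$ probes. Fine-tuning for a fixed number of steps is a gradient method.

**Threat model.** The adversary knows the loss and both datasets, but not $b$. It sees one model and must decide whether that model was unlearned or retrained.

**Definition 2** (following [1, 2]). A method *certifies $k$ edits* on a class if, for every loss in the class, every request of size $k$, and every measurable set $\mathcal T$,

$$P(\mathcal A(D')\in\mathcal T)\le e^\epsilon P(\mathcal U\in\mathcal T)+\delta\quad\text{and}\quad P(\mathcal U\in\mathcal T)\le e^\epsilon P(\mathcal A(D')\in\mathcal T)+\delta .$$

## IV. Hiding Ripples in the Loss

### A. The hard requests

All lower bounds use the same data. There are $k$ points with $x=(1,0)$ and $y=1$, and $n-k$ points with $x=(0,1)$ and $y=0$. Any further features are zero. The request sets either the label or the first feature of the $k$ points to zero. For smooth functions $\Gamma$ and $Q$, the loss is

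$$\ell(z,\theta)=\frac14\|\theta\|^2-\frac12\,y\,x[1]\,\Gamma(\theta)+\frac{3}{2(1-\rho)}\,x[2]\,Q(\theta). \tag{1}$$

Both requests have the same effect, so each lower bound holds for features alone and for labels alone.

Put $a=\rho/3$ and $\xi=-2b/(3n)$. After division by $3n/2$, and up to constants, the objectives before and after the request are

$$\tfrac12\|\theta-\xi\|^2-a\Gamma(\theta)+Q(\theta)\qquad\text{and}\qquad\tfrac12\|\theta-\xi\|^2+Q(\theta). \tag{2}$$

The method knows $\Gamma$. It learns about $Q$ only through $\theta^*$ and its probes.

We call the pair $(\Gamma,Q)$ *admissible* if, everywhere,

$$\|\nabla\Gamma\|\le1,\qquad\|\nabla^2\Gamma\|,\|\nabla^3\Gamma\|\le\tfrac12,\qquad\|\nabla Q\|,\|\nabla^2Q\|\le\tfrac1{12}.$$

The last two terms of (1) then change the Hessian by at most $1/4$ each. The partial derivatives of $\nabla\ell$ in $y$, $x[1]$, and $x[2]$ have norms at most $1/2$, $1/2$, and $1/4$. Hence $\ell\in\mathcal L_1$. When working in $\mathcal L_2$, we also require $\|\nabla^3Q\|\le1/12$. Both objectives in (2) have Hessians between $I/2$ and $2I$.

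### B. The trace of exact minimization

**Lemma 1.** *Let $F_0$ and $R$ be smooth functions with $\nabla^2(F_0+R)\preceq2I$. If $\theta_0$ minimizes $F_0$ and $\theta'$ minimizes $F_0+R$, then*

$$R(\theta')\le R(\theta_0)-\tfrac14\|\nabla R(\theta_0)\|^2 .$$

*Proof.* The gradient of $F_0+R$ at $\theta_0$ is $g=\nabla R(\theta_0)$. The step $-g/2$ lowers this function by at least $\|g\|^2/4$. Thus $(F_0+R)(\theta')\le(F_0+R)(\theta_0)-\|g\|^2/4$, and we conclude using $F_0(\theta')\ge F_0(\theta_0)$. ∎

We apply the lemma to a random ripple $R$ of width $h$. A bounded third derivative allows a gradient of size about $h^2$, so the exact minimizer lowers $R$ by about $h^4$. At a point chosen without knowledge of $R$, our ripple fluctuates by only about $h^3/\sqrt d$. The minimizer thus stands out once $h\gg1/\sqrt d$. The main work is to keep every method from finding the ripple.

## V. Lower Bounds for Update Steps

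In this section, $\epsilon\ge0$ and $0\le\delta<1$ are arbitrary, and $C$ depends only on them. The noise need not be Gaussian.

### A. First-order assumptions

On $\mathcal L_1$, each gradient step can halve the residual. Nevertheless, iterating does not improve the certificate.

**Theorem 1.** *Let the noise have level $\sigma$, and let $d\ge C$ and $k\ge C\sigma$.*

1. *For every finite $T$, no $T$-probe gradient method certifies $k$ edits on $\mathcal L_1$.*
2. *Every $T$-probe method that certifies $k$ edits on $\mathcal L_1$ has $T>\exp(d/10^6)$.*

The proof uses a ripple that is finer than the distances between the method's probes. A smooth random mask conceals its scale. Each Hessian then looks like an independent sample, and the method is reduced to blind search.

### B. Second-order assumptions

A Lipschitz Hessian makes very fine ripples harmless. It still permits ripples of width about $1/\sqrt d$, which we hide where the method does not look.

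**Theorem 2.** *Let the noise have level $\sigma\le n/\sqrt d$. If a $T$-probe method certifies $k$ edits on $\mathcal L_2$, then*

$$k\le C\,n\,\min\Big\{\frac\sigma n,\frac{\ln d}{d}\Big\}^{2^{-T}} .$$

For one probe, the restriction on the noise can be removed.

**Theorem 3.** *Let the noise have any distribution. If a one-probe method certifies $k$ edits on $\mathcal L_2$, then $k\le C\,n(\ln d)^{3/2}/\sqrt d$.*

Theorems 2 and 3 remain true if each probe reveals derivatives of all orders.

In our normalization, [1, Theorem 1] bounds the second-order residual by $k^2/n$, and [1, Theorem 3] asserts a certificate for noise proportional to that bound. Together they would certify every $k$ at a suitable noise level, contradicting Theorem 3. At $\sigma=n/\sqrt d$ they would give $k=\Theta(n/d^{1/4})$, contradicting Theorem 2 for large $d$. The argument in [1] treats the residual as a fixed shift of $b$, although the residual depends on $b$.

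> **Takeaway message.** For general smooth losses, the obstacle lies in the distribution that retraining produces. A better closed-form update cannot remove it.

## VI. Certified Unlearning at the Limit

Simple methods match these bounds. Starting from $\theta_1=\theta^*$, define

$$\theta_{j+1}=\theta_j-H_j^{-1}\nabla L_b(\theta_j;D'), \tag{3}$$

where $H_1=\nabla^2L_b(\theta_1;D)$ and $H_j=\nabla^2L_b(\theta_j;D')$ for $j\ge2$. The iterate $\theta_2$ is exactly the second-order update of [1].

**Theorem 4.** *Let $b\sim\mathcal N(0,\sigma^2I)$, $0<\epsilon\le1$, $0<\delta\le1/e$, and $c=\epsilon/(42\ln(1/\delta))$.*

1. *Returning $\theta^*$ certifies $k$ edits on $\mathcal L_1$ if $k\le c\min\{\sigma,n/\sqrt d\}$.*
2. *Returning $\theta_{T+1}$, which takes $T$ probes, certifies $k$ edits on $\mathcal L_2$ if $k\le c\,n\min\{\sigma/n,1/d\}^{2^{-T}}$.*
3. *For every $k$, a method with $O(3^d\ln(1/\delta)+\ln(1+k/\sigma))$ probes certifies $k$ edits on $\mathcal L_1$.*

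We draw three consequences for a fixed privacy budget.

**Closed-form updates.** For $\sigma\le n/\sqrt d$, the best one-probe method on $\mathcal L_2$ certifies

$$\min\{\sqrt{n\sigma},\ n/\sqrt d\}$$

edits, up to a factor $O(\sqrt{\ln d})$, and the second-order update attains this. Doing nothing also reaches order $n/\sqrt d$. The benefit of the update is that it gets there with a factor $\sqrt d$ less noise.

**Widespread features.** Suppose that a sufficiently small but fixed fraction of the points is edited, and that $n/d\le\sigma\le n/\sqrt d$. Theorems 2 and 4 show that the optimal number of probes on $\mathcal L_2$ is $\log_2\log_2d+O(1)$. On $\mathcal L_1$, Theorems 1 and 4 show that it is $2^{\Theta(d)}$.

**Where the noise belongs.** Suppose instead that training uses $b=0$ and every published model receives noise $\mathcal N(0,s^2I)$, as in [4, 5]. The error bound in Appendix E and the Gaussian mechanism then certify $\Omega(ns^{2^{-T}})$ edits on $\mathcal L_2$ for $s\le1$. At $s=1/\sqrt d$, output noise with $T$ probes therefore matches objective perturbation with $T+1$ probes, up to the logarithmic factor.

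> **Takeaway message.** The second-order update is nearly the best one-probe update in its framework. At the largest useful noise level, the framework itself costs one extra Newton step.

## VII. Limitations

**Worst-case losses.** The hard losses satisfy the assumptions of [1], but they are not linear models. We prove no lower bound for logistic regression, and we treat only $\lambda=n$.

**Access to the loss.** The bounds count probes. They do not cover methods that use a formula for the loss of the unedited points, or further information stored during training.

**Exact minimizers.** As in [1], retraining means exact minimization. Theorem 1 depends on this. Its ripple width is chosen after the method and may be far below machine precision. The ripples in Theorems 2 and 3 have width at least $1/\sqrt d$.

**Remaining gaps.** We do not know whether the logarithmic factors are necessary. We have not optimized the constants or the dependence on $\epsilon$ and $\delta$.

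## VIII. Conclusion

Under objective perturbation, certified unlearning must reproduce the distribution of an exact minimizer. For general smooth losses, this is harder than approximating the minimizer. It takes exponentially many probes to beat doing nothing when only the gradient is Lipschitz. With a Lipschitz Hessian, Newton steps are nearly optimal, and the dimension limits what additional noise can achieve. Substantially stronger guarantees need more structure in the loss, more access to it, or a different training rule.

## Appendix

### A. Conventions for the lower bounds

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and is positive exactly on $(-1,1)$. Let $C_0\ge1$ be a constant depending only on $\chi$, large enough for the derivative bounds below. Set

$$\eta=\frac{(1-\delta)e^{-\epsilon}}{24C_0}.$$

We draw $(\Gamma,Q)$ at random, independently of $b$ and of the method's coins, and let the test set $\mathcal T$ depend on the draw. A model *passes* if the draw is admissible and the model lies in $\mathcal T$. Averaging Definition 2 over admissible draws shows that a certified method cannot satisfy

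$$P(\text{retrained model passes})\ge1-6\eta,\qquad P(\text{unlearned model passes})\le6\eta, \tag{4}$$

because $1-6\eta>6\eta e^\epsilon+\delta$. Each proof establishes (4). We extend the method arbitrarily to inputs that no admissible loss produces.

If the noise has level $\sigma$, some coordinate of $b$ has second moment at most $\sigma^2$. We call it the first coordinate and write $t=\theta[1]$. By Markov's inequality,

$$|\xi[1]|\le s/\sqrt\eta\quad\text{with probability at least }1-\eta. \tag{5}$$

### B. Proof of Theorem 1

Fix a $T$-probe method and put $N=T+1$. Take $\Gamma(\theta)=t$ and $C\ge48/\sqrt\eta$, so that (5) gives $|\xi[1]|\le a/16$. The window $W(\theta)=\chi(2t/a)$ is positive exactly on the slab $S=\{|t|<a/2\}$.

**Step 1: The mask.** Let $G(\theta)=e^{-\|\theta\|^2}p(\theta)$, where $p$ is a polynomial of degree at most $4N$ with independent standard Gaussian coefficients. For each draw, every derivative of $G$ is bounded.

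Write $Jf(\theta)$ for the value, gradient, and Hessian of $f$ at $\theta$, with the Hessian in the space of symmetric matrices. For distinct points $\theta_1,\dots,\theta_N$, the Gaussian vector $(JG(\theta_i))_{i\le N}$ is nondegenerate. Indeed, a quadratic polynomial times $\prod_{l\ne i}\|\theta-\theta_l\|^4$ can take any prescribed value of $J$ at $\theta_i$, and it has $J=0$ at the other points. Multiplication by a positive smooth function preserves this property. In particular, the same holds for $WG$ at distinct points of $S$.

Let $G_0,\dots,G_d$ be independent copies of $G$, and put $\kappa=1/24$. The mask $M$ is $WG_0$ times a positive constant, chosen so small that with probability at least $1-\eta$,

$$\|\nabla M\|\le a/16\quad\text{and}\quad\|\nabla^2M\|\le\kappa^2/100\quad\text{everywhere}. \tag{6}$$

**Step 2: The ripple.** For $h>0$, define

$$\Phi_j(\theta)=\frac{\theta[j]}h+\frac{G_j(\theta)}{\sqrt h},\qquad R_h=\kappa h^2\,W\sum_{j=1}^d\cos\Phi_j,\qquad Q=M+R_h .$$

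We let $h\to0$ with everything else fixed. For each draw, uniformly in $\theta$, we have $R_h\to0$ and

$$\frac{\nabla R_h}h=-\kappa W(\sin\Phi_j)_{j\le d}+o(1),\qquad\nabla^2R_h=-\kappa W\operatorname{diag}(\cos\Phi_j)_{j\le d}+o(1). \tag{7}$$

Thus every draw satisfying (6) is admissible for small $h$.

At fixed distinct points, the phases $\Phi_j(\theta_i)$ modulo $2\pi$ converge jointly in distribution to independent uniform variables. This holds because each nonconstant Fourier coefficient of their joint law has modulus $e^{-u/(2h)}$ for some $u>0$, by nondegeneracy.

The test is

$$\mathcal T=\{\theta:\operatorname{tr}\nabla^2Q(\theta)\ge\kappa^2d/20\}\subseteq S .$$

**Step 3: The retrained model passes.** Condition on $\xi$ and $M$ satisfying (5) and (6). The minimizer $\theta_0$ of $\frac12\|\theta-\xi\|^2+M$ satisfies $\theta_0=\xi-\nabla M(\theta_0)$. Hence $|\theta_0[1]|\le a/8$ and $W(\theta_0)=1$.

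By (7), $\operatorname{tr}\nabla^2R_h=-R_h/h^2+o(1)$. For the retrained model $\theta'$, Lemma 1 therefore gives

$$\operatorname{tr}\nabla^2R_h(\theta')\ge\sum_{j=1}^d\Big(-\kappa\cos\Phi_j(\theta_0)+\frac{\kappa^2}4\sin^2\Phi_j(\theta_0)\Big)-o(1).$$

The point $\theta_0$ is independent of $G_1,\dots,G_d$. The sum thus converges in distribution to a variable with mean $\kappa^2d/8$ and variance at most $d$. By Chebyshev's inequality, this variable exceeds $\kappa^2d/10$ with probability at least $1-\eta$ when $d\ge C$. The mask changes the trace by at most $\kappa^2d/100$. So $\theta'$ passes with probability at least $1-3\eta-o(1)$.

**Step 4: The answers converge to an ideal experiment.** Fix the method's coins and a noise vector satisfying (5). The point $\xi+ae_1$ lies outside $S$, so it equals $\theta^*$ for every admissible draw. We give this point to the method for all draws.

Probes outside $S$ and repeated probes reveal nothing new. We drop them, append the output if it is a new point of $S$, and pad with unused points from a fixed list. The method now queries $JQ$ at exactly $N$ distinct points of $S$. Let $A=(A_1,\dots,A_N)$ be the answers and $\Theta(A)=(\theta_1,\dots,\theta_N)$ the queried points, where $\theta_i$ depends only on earlier answers. Whether the output lies in $\mathcal T$ is a function of $A$ that does not depend on $h$.

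For fixed distinct points $\Theta$ in $S$, let $f_\Theta$ be the Gaussian density of $(JM(\theta_i))_i$. Suppose the answers are $A_i=JM(\theta_i)+o_i(\theta_i)$ for deterministic functions $o_i$. Given the earlier answers, the coefficients of $M$ are Gaussian conditioned on the linear measurements made so far, just as for points fixed in advance. Multiplying the conditional densities shows that $A$ has density

$$f_{\Theta(A)}\big(A-(o_i(\theta_i))_i\big).$$

Conditioning on $G_1,\dots,G_d$ and then averaging, we find that the real answers have density

$$p_h(A)=\mathbb E\,f_{\Theta(A)}\big(A-(JR_h(\theta_i))_i\big).$$

In the *ideal experiment*, we instead draw independent uniform phases $U_{ij}$ and use

$$o_i(\theta)=\big(0,\ 0,\ -\kappa W(\theta)\operatorname{diag}(\cos U_{ij})_{j\le d}\big).$$

Let $p_0$ be the resulting density. For fixed $A$, the points are fixed and $f_{\Theta(A)}$ is bounded and continuous. Step 2 then gives $p_h(A)\to p_0(A)$. By Scheffé's lemma, pointwise convergence of probability densities implies convergence in total variation.

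**Step 5: The unlearned model fails.** Suppose (6) holds in the ideal experiment. Answer $i$ can then have trace at least $\kappa^2d/20$ only if

$$-\sum_j\cos U_{ij}\ge\kappa d/25=d/600 .$$

By Hoeffding's inequality, this has probability at most $e^{-d/720000}$.

For a gradient method, the index of the output depends only on values and gradients, so it is independent of the phases. The bound then applies to the output directly, whatever $T$ is. For a general method, a union bound gives $Ne^{-d/720000}$. Both quantities are at most $\eta$ when $d\ge C$, provided in the second case that $T\le\exp(d/10^6)$.

We average over the coins and the noise by dominated convergence. The unlearned model passes with probability at most $3\eta+o(1)$. A sufficiently small $h$ gives (4). ∎

### C. Ripples with a Lipschitz Hessian

Put $K=40\sqrt{\ln d}$.

**Lemma 2.** *There is a random smooth function $\phi:\mathbb R^d\to\mathbb R$ with the following properties.*

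1. *At each fixed point, $\phi\sim\mathcal N(0,1/d)$ and $\nabla\phi\sim\mathcal N(0,I/d)$. In particular, $P(\|\nabla\phi\|^2<1/2)\le8/d$.*
2. *With probability at least $1-e^{-d}$, we have $\|\nabla^i\phi\|\le K$ everywhere for $i=0,1,2,3$.*

*Proof.* With independent standard Gaussian coefficients, let

$$\phi(\theta)=\frac1{\sqrt{d\,2^d}}\sum_{w\in\{\pm1\}^d}\big(X_w\cos w^T\theta+Y_w\sin w^T\theta\big).$$

The first claim follows from $2^{-d}\sum_www^T=I$ and Chebyshev's inequality.

For a unit vector $u$ and $i\le3$, the directional derivative $\partial_u^i\phi(\theta)$ is a centered Gaussian. Its variance is $\mathbb E_w(w^Tu)^{2i}/d\le15/d$, since even moments of random signs are at most those of Gaussians.

Let $M_i$ be the supremum of $|\partial_u^i\phi(\theta)|$ over $u$ and $\theta$. By Banach's theorem [22], a symmetric multilinear form on Euclidean space attains its norm at equal arguments. Hence $M_i=\sup\|\nabla^i\phi\|$.

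In each coordinate, $\partial_u^i\phi$ is a sinusoid of frequency one, so its partial derivatives are also bounded by $M_i$. Rounding $\theta$ to a grid with $14d$ points per period and axis moves each coordinate by at most $1/(4d)$. This changes the value by at most $M_i/4$. Rounding $u$ to a $1/12$-net of the sphere, of size at most $25^d$, changes it by at most another $M_i/4$.

So $M_i$ is at most twice a maximum of $(350d)^d$ absolute values of such Gaussians. A union bound gives failure probability at most $8(350d)^de^{-dK^2/120}\le e^{-d}$. ∎

The next lemma says that a certified method cannot overlook a window of width about $1/\sqrt d$ around the retrained model.

**Lemma 3.** *There is a constant $C_1=C_1(\epsilon,\delta)$ with the following property. Let $C_1\sqrt{\ln d/d}\le h\le1$. Draw smooth functions $\Gamma$, $Q_0$, and $W:\mathbb R^d\to[0,1]$ independently of the noise and the coins. Suppose that the following hold together with probability at least $1-3\eta$.*

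1. *$\Gamma$ satisfies the admissibility bounds, and $\|\nabla^iQ_0\|\le1/24$ and $\|\nabla^iW\|\le C_0h^{-i}$ everywhere for $i=1,2,3$.*
2. *For $Q=Q_0$, the retrained model $\theta_0$ has $W(\theta_0)=1$.*
3. *For $Q=Q_0$, the function $W$ vanishes near every probe of the method, including $\theta^*$.*

*Then the method does not certify $k$ edits on $\mathcal L_2$.*

*Proof.* Draw $\phi$ independently of everything else. Put $\alpha=1/(192C_0K)$ and $\tau=\alpha h$, and define

$$R(\theta)=\alpha h^3W(\theta)\phi(\theta/h),\qquad Q=Q_0+R,\qquad\mathcal T=\{\theta:R(\theta)\le-\alpha h^3\tau/16\}.$$

We have $d\ge C_1^2$ and $\tau\sqrt d\ge C_1/(7680C_0)$. Choose $C_1\ge2/\sqrt\eta$ so large that $e^{-d}$, $8/d$, and $256/(\tau^2d)$ are all at most $\eta$.

Condition on everything except $\phi$, and assume conditions 1–3. If $\phi$ obeys the bounds of Lemma 2, the product rule gives $\|\nabla^iR\|\le8C_0\alpha Kh^{3-i}\le1/24$ for $i=1,2,3$. The loss is then admissible for $\mathcal L_2$.

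Since $W$ is maximal at $\theta_0$, its gradient vanishes there. For the retrained model $\theta'$, Lemma 1 gives

$$\frac{R(\theta')}{\alpha h^3}\le\phi(\theta_0/h)-\frac\tau4\|\nabla\phi(\theta_0/h)\|^2 .$$

Except with probability $3\eta$, the bounds of Lemma 2 hold, the first term is at most $\tau/16$, and the squared norm is at least $1/2$. In that case $\theta'$ passes.

By condition 3 and strong convexity, adding an admissible $R$ changes neither $\theta^*$ nor any answer to a probe. The output is therefore the point $\hat\theta$ produced for $Q_0$, which does not depend on $\phi$. It can pass only if $\phi(\hat\theta/h)\le-\tau/16$, which has probability at most $\eta$.

Adding the probability $3\eta$ that one of conditions 1–3 fails, we obtain (4). ∎

### D. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Let $\mu=\min\{s,\ln d/d\}$ and $C=96C_1/\eta^2$. Suppose that $\rho>C\mu^{2^{-T}}$, and take $\Gamma(\theta)=t$.

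*Nested intervals.* Set $\eta_j=\eta2^{-j}$, $w_1=a/2$, and $w_{j+1}=\eta_j^2w_j^2$. The numbers $\eta^24^{-j-1}w_j$ are squared at each step, so $w_j\ge(\eta^2\rho/96)^{2^{j-1}}$. Since $s\le1/\sqrt d$ implies $\sqrt\mu\ge s$, we obtain

$$w_{T+1}\ge C_1\mu,\qquad w_T\ge C_1\sqrt\mu\ge2s/\sqrt\eta. \tag{8}$$

Draw independent variables $u_j$ uniformly from $[-\eta_jw_j^2,\eta_jw_j^2]$. Put $m_1=0$, $m_{j+1}=m_j+u_j$, and $I_j=[m_j-w_j,m_j+w_j]$. Since $|u_j|+w_{j+1}\le w_j/2$, the interval $I_{j+1}$ lies in the middle half of $I_j$. Define

$$g_j(t)=-u_j(t-m_j)\,\chi\Big(\frac{t-m_j}{w_j}\Big),\qquad Q_j=g_1+\dots+g_{j-1}.$$

For $i=1,2,3$ we have $|g_j^{(i)}|\le C_0|u_j|w_j^{1-i}\le C_0\eta_j$. Hence $\|\nabla^iQ_j\|\le C_0\eta\le1/24$.

On $I_j$, the derivative of $Q_j$ equals $-m_j$. So if $|\xi[1]|\le w_j$, the retrained model for $Q=Q_j$ is $\xi+m_je_1$.

*A simulated run.* Give the method the model $\theta_1=\xi+ae_1$, answer its $j$-th probe according to $Q_j$, and call its output $\theta_{T+1}$. For $j\ge2$, the point $\theta_j$ depends only on the noise, the coins, and $u_1,\dots,u_{j-2}$. Given these, $m_j$ is uniform on an interval of length $2\eta_{j-1}w_{j-1}^2$. Therefore

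$$P(\theta_j[1]\in I_j)\le\eta_{j-1}.$$

Under (5), inequality (8) gives $|\xi[1]|\le w_T/2\le a/4$, and so $\theta_1[1]\notin I_1$. Let $E$ be the event that (5) holds and $\theta_j[1]\notin I_j$ for all $j\le T+1$. Then $P(E)\ge1-2\eta$.

For $j\le T$, both $Q_T$ and $Q_{T+1}$ agree with $Q_j$ outside $I_j$. On $E$, the trained model for either function is thus $\theta_1$. By induction over the probes, the real run coincides with the simulated one.

*Case 1: $\mu=s$.* Take $Q=Q_{T+1}$ and $\mathcal T=\{t\in I_{T+1}\}$. On $E$, inequality (8) gives $|\xi[1]|\le w_{T+1}$. The retrained model then passes and the output does not, which proves (4).

*Case 2: $\mu=\ln d/d$.* Apply Lemma 3 with $Q_0=Q_T$, $h=w_T$, and $W=\chi((t-m_T)/h)$. The lower bound on $h$ is (8), and condition 1 always holds. On $E$, condition 2 follows from $|\xi[1]|\le h/2$. Condition 3 holds because every probe avoids the closed slab $\{t\in I_T\}$. ∎

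**Proof of Theorem 3.** Large noise makes a fixed slab useless. We replace the coordinate $t$ by a random function that is close to zero at $\xi$, wherever $\xi$ lies.

Let $\psi$ be a copy of the function in Lemma 2, and set

$$\Gamma=\frac{\psi}{2K},\qquad Q_0=0,\qquad h=\frac a{32K^2},\qquad W=\chi\Big(\frac{\psi}{Kh}\Big).$$

If $\rho>C(\ln d)^{3/2}/\sqrt d$ with $C$ large enough, then $C_1\sqrt{\ln d/d}\le h\le1$. Since $\psi$ is independent of $\xi$, the following hold together with probability at least $1-3\eta$:

$$\|\nabla^i\psi\|\le K\text{ everywhere for }i\le3,\qquad|\psi(\xi)|\le Kh/2,\qquad\|\nabla\psi(\xi)\|^2\ge1/2 .$$

We check the conditions of Lemma 3 on this event. Condition 1 follows from the chain rule. The retrained model for $Q_0$ is $\xi$, and $W(\xi)=1$, which is condition 2. Finally, Lemma 1 with $R=-a\psi/(2K)$ gives

$$\psi(\theta^*)\ge\psi(\xi)+\frac a{8K}\|\nabla\psi(\xi)\|^2\ge-\frac{Kh}2+2Kh>Kh .$$

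So $W$ vanishes near the only probe, which is condition 3. ∎

In both proofs, the compared losses agree on a neighborhood of each probe. Revealing higher derivatives therefore changes nothing.

### E. Proof of Theorem 4

Write $F=L_0(\cdot;D)/n$, $\tilde F=L_0(\cdot;D')/n$, and $v=-b/n\sim\mathcal N(0,s^2I)$. Let $p$ be the density of $v$, and put $\Lambda=\ln(1/\delta)\ge1$.

The map $\nabla\tilde F$ is a diffeomorphism that sends the retrained model to $v$. It sends the output $\theta(v)$ of a deterministic method to $v+r(v)$, where $r(v)=\nabla\tilde F(\theta(v))-v$. It thus suffices to compare the laws of $v$ and $v+r(v)$. Below, $\nabla r$ denotes the Jacobian in $v$.

**Lemma 4.** *Let $r$ be continuously differentiable, with $\|r\|\le\beta$ and $\|\nabla r\|\le\nu$ everywhere. If $\beta/s+\nu\sqrt d\le\epsilon/(6\Lambda)$, then the laws of $v$ and $v+r(v)$ satisfy both inequalities of Definition 2.*

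*Proof.* Put $V=\beta^2/s^2+2\nu^2d$, so that $V\le\epsilon^2/(6\Lambda)$. For real $q$ with $|q|\nu\le1/2$, the map $v\mapsto v+qr(v)$ is a diffeomorphism with positive Jacobian determinant. By a change of variables,

$$Z_q=\det(I+q\nabla r)\,\frac{p(v+qr)}{p(v)}$$

has mean one. Let $X=\operatorname{tr}\nabla r-v^Tr/s^2$. We apply $|\log(1+z)-z|\le|z|^2$, valid for complex $|z|\le1/2$, to the eigenvalues of $q\nabla r$. This gives $|\ln Z_q-qX|\le q^2V/2$. Consequently,

$$\mathbb Ee^{qX}\le e^{q^2V/2}\qquad\text{and}\qquad\mathbb EZ_1^q\le e^{(q^2+|q|)V/2}.$$

Let $\tilde p$ be the density of $v+r(v)$. At the point $v+r(v)$, the ratio $p/\tilde p$ equals $Z_1(v)$. Take $m=2\Lambda/\epsilon\ge2$, so that $(m+1)\nu\le1/2$. Markov's inequality gives

$$\int_{\tilde p>e^\epsilon p}\tilde p\le e^{-m\epsilon}\,\mathbb EZ_1^{-m},\qquad\int_{p>e^\epsilon\tilde p}p\le e^{-m\epsilon}\,\mathbb EZ_1^{m+1}.$$

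Since $(m+1)(m+2)\le3m^2$, both integrals are at most $\exp(-m\epsilon+3m^2V/2)\le\delta$. This implies the two inequalities. ∎

**Part 1.** For the output $\theta^*$, the residual is $r_1=(\nabla\tilde F-\nabla F)(\theta^*)$. The assumptions give $\|\nabla\tilde F-\nabla F\|\le\rho$ and $\|\nabla^2\tilde F-\nabla^2F\|\le\rho$. Since $\theta^*$ is $1$-Lipschitz in $v$, Lemma 4 applies with $\beta=\nu=\rho$.

**Part 2.** Let $r_j=\nabla\tilde F(\theta_j)-v$ and $\beta_j=\frac12(2\rho)^{2^{j-1}}$. Then $\beta_1=\rho\le1/8$ and $\beta_{j+1}=2\beta_j^2$. We show by induction that

$$\|r_{j+1}\|\le\beta_{j+1},\qquad\|\nabla r_{j+1}\|\le6\beta_j. \tag{9}$$

By strong convexity, the first bound also bounds the distance from $\theta_{j+1}$ to the retrained model.

Part 1 or the induction hypothesis gives $\|r_j\|\le\beta_j$ and $\|\nabla r_j\|\le3/4$. Put $H=\nabla^2\tilde F$, $B=H_j/n$, and $\Delta=-B^{-1}r_j$. Then $\|\Delta\|\le\beta_j$ and $\|H(\theta_j)-B\|\le\beta_j$. From

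$$r_{j+1}=\nabla\tilde F(\theta_j+\Delta)-\nabla\tilde F(\theta_j)-B\Delta$$

we get $\|r_{j+1}\|\le\frac32\beta_j^2\le\beta_{j+1}$.

Let a dot denote differentiation in $v$ along a unit vector. The identity $H(\theta_j)\dot\theta_j=\dot v+\dot r_j$ gives $\|\dot\theta_j\|\le2$, and hence $\|\dot B\|\le2$. The identity $B\dot\Delta=-\dot r_j-\dot B\Delta$ gives $\|\dot\Delta\|\le3/4+2\beta_j\le1$. Finally,

$$\dot r_{j+1}=\big(H(\theta_{j+1})-H(\theta_j)\big)\dot\theta_j+\big(H(\theta_{j+1})-B\big)\dot\Delta-\dot B\Delta .$$

Each of the three terms has norm at most $2\beta_j$, which proves (9).

The assumption on $k$ yields $\beta_T\le c\sqrt{\min\{s,1/d\}}$. Therefore

$$\beta_{T+1}/s+6\beta_T\sqrt d\le2c^2+6c\le\epsilon/(6\Lambda),$$

and Lemma 4 applies.

**Part 3.** Let $\theta^\circ$ minimize $\tilde F$. We have $\|\theta^*-\theta^\circ\|\le\rho+\|v\|$, and $\|v\|\le s\sqrt{2d/\delta}$ except with probability $\delta/2$. Each gradient step of size $1/2$ on $\tilde F$ at least halves the distance to $\theta^\circ$. After $\lceil\log_2(k/\sigma+\sqrt{2d/\delta})\rceil$ probes, we thus have a point $\hat\theta$ within distance $s$ of $\theta^\circ$.

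The retrained model has density

$$\pi(\theta)=p(\nabla\tilde F(\theta))\det\nabla^2\tilde F(\theta),$$

which one probe evaluates. The determinant is at most $2^d$, and

$$\|\nabla\tilde F(\theta)\|^2\ge\|\theta-\theta^\circ\|^2\ge\tfrac12\|\theta-\hat\theta\|^2-s^2 .$$

Hence $\pi$ is at most $2^{3d/2}e^{1/2}\le2\cdot3^d$ times the density of $\mathcal N(\hat\theta,2s^2I)$. Rejection sampling from this Gaussian returns an exact sample of $\pi$ within $\lceil2\cdot3^d\ln(2/\delta)\rceil$ trials, except with probability $\delta/2$. If no trial succeeds, we output $\hat\theta$. The output is within total variation distance $\delta$ of $\pi$, which implies Definition 2. ∎
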